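# An Exact Critical Temperature for Continuous Policy and Value Iteration in a Linear-Quadratic Problem with Controlled Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a scalar linear-quadratic problem in which the continuous policy-value iteration of Feng, Shao and Wang has a phase transition, although its Hamiltonian stays strictly concave in the control. The critical temperature is $\lambda_c\approx2.67\,\kappa\sigma^2$, where $\kappa$ is the curvature of the optimal Hamiltonian and $\sigma$ is the uncontrolled volatility. Fix any discount rate and any temperature $\lambda\ne\lambda_c$, and consider smooth initial policies of sufficiently short period. If $\lambda<\lambda_c$, any two synchronously coupled iterations merge exponentially fast, almost surely. If $\lambda>\lambda_c$, every nonconstant initial policy stays away from the state-independent iterations, and convergence in Wasserstein-2 distance fails. For discount rates at least $\kappa$, the first statement holds for all periods. We also show that Wasserstein stability at the optimal initial policy is already lost when $\lambda>\kappa\sigma^2$.

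**Keywords.** Hamilton-Jacobi-Bellman equation; Policy iteration; Langevin dynamics; Synchronous coupling; Noise-induced transition; Stochastic persistence.

## 1 Introduction

Continuous policy-value iteration moves a policy by Langevin dynamics while updating the value function that drives it. Feng and Wang (2025) introduced it for relaxed controls. For classical controls, Feng, Shao and Wang (2026) prove exponential contraction in Wasserstein-2 distance by synchronous coupling, under Lipschitz bounds and a small-gain condition. They examine these hypotheses in a linear-quadratic model with drift control and affine initial policies, and argue that they hold at large discount rates. Their experiments also show contraction when the small-gain condition fails. It is natural to ask whether concavity of the Hamiltonian, perhaps with a large discount rate, is enough. The stalling examples of Zhou and Lu (2023) and Cohen et al. (2025) for related methods leave this open, since they use non-concave Hamiltonians.

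We show that it is not enough, and we find the exact temperature at which convergence stops. Our example is linear-quadratic, with the control in the diffusion coefficient and smooth periodic initial policies. The iteration exists globally and its Hamiltonian is always strictly concave. Below an explicit temperature $\lambda_c$, any two synchronously coupled iterations merge almost surely, provided the period is short or the discount rate is at least $\kappa$ (Theorem 4). Above $\lambda_c$, at every discount rate, no nonconstant policy of sufficiently short period merges with a constant one (Theorem 6). No other coupling can repair this (Corollary 7). Proposition 9 identifies a second threshold, $\kappa\sigma^2$, for mean-square stability.

The cause is the interaction between different states. The curvature of the Hamiltonian solves a Fokker-Planck equation in $x$, and it accumulates where the control is small. The control at those states is then pulled to zero faster than elsewhere. When exploration displaces the whole policy by more than $\sigma$, this feedback amplifies spatial differences.

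The closest phenomenon we know is the noise-induced transition that Coti Zelati and Hairer (2020) prove for the three-dimensional Lorenz system, where uniqueness of the threshold is left open. Like them, we use a negative power of the distance to an invariant set, adjusted by a corrector. This idea goes back to Baxendale and Stroock (1988). Blessing and Rosati (2024) obtain such negative moments for scalar order-preserving stochastic PDEs, and Földes and Stacy (2026) develop a persistence theory in infinite dimensions. Our proof does not use order preservation. It rests on a cone, in the spirit of Mallet-Paret and Sell (1988), that is invariant for every noise path, and on a change of variables of the type used by Doss (1977). Below $\lambda_c$ we combine local stability with recurrence, as is usual in synchronization by noise (Flandoli, Gess and Scheutzow, 2017).

Section 2 sets up the problem and proves existence and recurrence of the iteration. Section 3 treats the two sides of the transition. Section 4 computes the mean-square threshold on single Fourier modes.

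## 2 Infinite Horizon Linear-Quadratic Problem

Let $\sigma,R,\beta>0$ and $Q\ge0$. The state and the payoff are
$$
dX_t=\sqrt{\sigma^2+u_t^2}\,dW_t,\qquad J(x,u)=-\mathbb E\int_0^\infty e^{-\beta t}\big(QX_t^2+Ru_t^2\big)dt .
$$
The state has the same law as the solution of $dX=\sigma\,dW^1+u\,dW^2$. Computing $\mathbb EX_t^2$ gives
$$
J(x,u)=V(x)-\frac\kappa2\,\mathbb E\int_0^\infty e^{-\beta t}u_t^2\,dt,\qquad V(x)=-\frac{Qx^2}\beta-\frac{Q\sigma^2}{\beta^2},\qquad \kappa=2R+\frac{2Q}\beta .
$$
Thus $V$ is the value function and $u^*=0$ is optimal. With $\mathbf H=-Qx^2-Ru^2+\frac12(\sigma^2+u^2)v_{xx}$, the iteration of Feng, Shao and Wang (2026) at temperature $\lambda\ge0$ is
$$
du_\tau(x)=\nabla_u\mathbf H\,d\tau+\sqrt{2\lambda}\,dB_\tau,\qquad \partial_\tau v^\tau=-\beta v^\tau+\mathbf H,\qquad v^0=J(\cdot,u_0). \tag{1}
$$
As in that paper, one Brownian motion $B$ drives all states. For fixed $x$, let $\mathcal L_\tau$ be the law of $(u,v,v_x,v_{xx},u_x,u_{xx})$ at $(\tau,x)$. Their distance $\mathcal W_{2,\alpha}$ is the Wasserstein-2 distance with weight $1$ on the first coordinate and weight $\alpha>0$ on the others.

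Put $e=V-v$, and measure $u,\tau,x,e$ in the units $\sigma$, $1/\kappa$, $\sigma/\sqrt\kappa$, $\sigma^2$. **From now on, $\lambda$ stands for $\lambda/(\kappa\sigma^2)$ and $\beta$ stands for $\beta/\kappa$.** Our statements about $\mathcal W_{2,\alpha}$ hold for any positive weights, so the change of units does not affect them. Define
$$
a(s)=\frac{1+s^2}2,\qquad h(s)=\frac{s}{a(s)},\qquad \mu(s)=-a(s)h'(s)=\frac{s^2}{a(s)}-1=\frac{s^2-1}{s^2+1}.
$$
Note that $|h|,|\mu|\le1$. With $m=1+e_{xx}=-\nabla^2_{uu}\mathbf H$ and $P=a(u)m$, system (1) becomes
$$
du=-mu\,d\tau+\sqrt{2\lambda}\,dB,\qquad e_\tau=P-\tfrac12-\beta e. \tag{2}
$$
We will use the identities $mu=h(u)P$ and $mu^2=2P-m$.

We consider $\ell$-periodic solutions. Let $\langle\cdot\rangle$ be the mean over a period, $\|f\|^2=\langle f^2\rangle$, and $\operatorname{osc}f=\max f-\min f$. A *configuration* is a smooth $\ell$-periodic pair $(u,e)$ with $m>0$. The function $z=e-\langle e\rangle$ satisfies
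$$
z_\tau+\beta z=P-\langle P\rangle, \tag{3}
$$
and therefore, writing $a=a(u)$,
$$
\tfrac12\tfrac{d}{d\tau}\|z_x\|^2=-\beta\|z_x\|^2-\langle az_{xx}^2\rangle-\langle az_{xx}\rangle . \tag{4}
$$
Let $b_t=\sqrt{2\lambda}\operatorname{osc}_{[0,t]}B$.

**Lemma 1.** *For every smooth $\ell$-periodic policy $u_0$, the pair $(u_0,V-J(\cdot,u_0))$ is a configuration. From every configuration, (2) almost surely has a unique global periodic solution. It is adapted and remains a configuration, so $\mathbf H$ remains strictly concave in the control. Moreover:*

*(a) $|z_x|\le\ell$, $\ |z_x|\le\ell\langle|z_{xx}|\rangle$, and $|z|\le\ell\|z_x\|\le\ell^2$.*

*(b) $\langle P\rangle$ lies in the range of $a(u_\tau)$, and $\langle mu\rangle$ lies in the range of $u_\tau$.*

*(c) $\big|u_t(x)-e^{-\int_0^tm\,d\tau}u_0(x)\big|\le b_t$.*

*(d) $\int_s^tP(\tau,x)\,d\tau\ge(t-s)/2-2\ell^2$ for $s\le t$.*

*Proof.* The initial error $e^0$ is the periodic solution of $P-\frac12-\beta e=0$. Hence $P_{xx}=\beta(m-1)$. At a minimum of $P$ we get $m\ge1$, so $P>0$ everywhere.

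Let $\mathcal X=C^{1/4,1/2}$ be the Hölder space on $[0,T]\times\mathbb R/\ell\mathbb Z$, with the time exponent listed first and $T\le1$. Given $u\in\mathcal X$, the second equation of (2) is linear and uniformly parabolic. By Schauder theory (Krylov, 1996), it has a unique solution $e\in C^{5/4,5/2}$, bounded in terms of $\|u\|_{\mathcal X}$ and $\|e^0\|_{C^{5/2}}$ and smooth as a function of these data.

Time integration has norm $O(T^{3/4})$ on $\mathcal X$. Thus $u\mapsto u_0+\sqrt{2\lambda}B-\int_0^\cdot mu$ is a contraction on a ball for small $T$. Its fixed point is adapted and depends smoothly on the data. Applying this to translates of the data shows that the solution is smooth in $x$ (the device of Angenent, 1990). The solution continues as long as its $C^{1/4,1/2}$ norm is bounded.

While it exists, $m_\tau=(am)_{xx}-\beta m+\beta$, so $m>0$ by the maximum principle. Since $z_{xx}>-1$, and both $z$ and $z_x$ vanish in each period, (a) holds. Since $\langle m\rangle=1$, (b) holds.

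For (c), let $k(s)=\exp(-\int_s^tm)$, which increases to $k(t)=1$. Variation of constants gives
$$
u_t-k(0)u_0=\sqrt{2\lambda}\Big(k(0)B_t+\int_0^t(B_t-B_s)\,dk(s)\Big).
$$
The bracket is an average of increments of $B$, which proves (c).

For (d), let $\underline z=\min_xz$. At a minimum point $P\ge\frac12$, so $\underline z'+\beta\underline z\ge\frac12-\langle P\rangle$ almost everywhere. With (3), this gives $\int_s^tP\ge(t-s)/2+[z-\underline z]_s^t$, and (a) applies.

To exclude blow-up, let $\phi(s,\cdot)$ solve $\partial_z\phi=h(\phi)$ with $\phi(s,0)=s$. Then $h(s)\phi_s=h(\phi)$. In Itô's formula for $U=\phi(u,z)$, the terms containing the pointwise value of $P$ cancel by (3):
$$
dU=\big[-\langle P\rangle h(U)+f_1(U,z)\big]d\tau+\big[\sqrt{2\lambda}+f_2(U,z)\big]dB. \tag{5}
$$
Here $f_1=\lambda\phi_{ss}-\beta zh(U)$ and $f_2=\sqrt{2\lambda}(\phi_s-1)$, with $\phi_s,\phi_{ss}$ evaluated at $(\phi(U,-z),z)$. Both functions vanish at $z=0$ and have bounded first derivatives on $\mathbb R\times[-\ell^2,\ell^2]$.

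Differentiate (5) in $x$ and use $|z_x|\le\ell$. For a suitable constant $C$,
$$
(1+\|U_x\|^2)\exp\Big(-C\int_0^\tau(1+\langle P\rangle)\Big)
$$
is a nonnegative local supermartingale, hence almost surely bounded. By (b) and (c), $\|U_x\|$ is bounded on bounded time intervals. So is $\|u_x\|$, because $u=\phi(U,-z)$. This bounds $u$ in $C^{1/2}_x$.

Also, $u-\sqrt{2\lambda}B$ is Lipschitz in time with values in $L^1$, since $\langle|mu|\rangle\le\|u\|_\infty$. The inequality $\|f\|_\infty\le C\|f\|_{L^1}^{1/3}\|f\|_{C^{1/2}}^{2/3}$ now bounds $u$ in $C^{1/4,1/2}$. ∎

Since $\mu$ and $\log a$ are Lipschitz, (b) has the following consequence. If $s$ and all values of $u_\tau$ lie within $r\le1$ of a number $s_0$, then, with an absolute constant $C$,
$$
|\langle P\rangle h'(s)+\mu(s_0)|\le Cr . \tag{6}
$$

The curvature $m$ can be small at individual states, where the restoring force is then weak. Nevertheless the policy is recurrent at every temperature. The proof uses drift estimates of the kind introduced by Lamperti (1960).

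**Lemma 2.** *For all $\lambda\ge0$ and $\beta,\ell>0$, from every configuration, $\liminf_{\tau\to\infty}\|u_\tau\|_\infty<\infty$ almost surely.*

*Proof.* For an integer $T\ge1$, put $I(x)=2\int_0^TP\,d\tau$. By (3),
$$
I(x)=2\int_0^T\langle P\rangle\,d\tau+2[z(x)]_0^T+2\beta\int_0^Tz(x)\,d\tau . \tag{7}
$$
Hence $|I_x|\le C_T:=4\ell+2\beta\ell T$. By Lemma 1, $\max I$ is integrable. Itô's formula gives
$$
\tfrac12\mathbb E\big[u_T(x)^2-u_0(x)^2\big]=\lambda T+\mathbb E\int_0^Tm\,d\tau-\mathbb EI(x)\le\lambda T. \tag{8}
$$
Let $g(T)\in[0,\lambda T]$ be the supremum of the left side over all configurations and all $x$. By the Markov property $g$ is subadditive, so $\gamma=\lim g(T)/T$ exists. Set
$$
c_T=(\lambda+1)T-g(T)-8\ell^2-2 .
$$

*Step 1. There is $L=L(T)$ such that $\mathbb E[I(x)\wedge L]\ge c_T+1$ for all configurations and all $x$.*

Let $x_0$ minimize $\mathbb E\int_0^Tz\,d\tau$. Its second derivative is nonnegative at $x_0$, that is, $\mathbb E\int_0^Tm(x_0)\,d\tau\ge T$. By (8), $\mathbb EI(x_0)\ge(\lambda+1)T-g(T)$. By (7), $\mathbb EI(x)\ge\mathbb EI(x_0)-8\ell^2\ge c_T+2$ for every $x$.

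To truncate, let $E=\{|u_0|\le K\}$ with $K\ge1$, and suppose first that $\langle1_E\rangle<1/K$. If $b_T\le K/4$ and $\max I\le K/2$, then $|u_t|\ge K/2$ off $E$ for $t\le T$. In that case
$$
T=\Big\langle\int_0^Tm\,d\tau\Big\rangle\le\Big(\frac1K+\frac4{K^2}\Big)\max I .
$$
Thus $\max I\ge K/5$ on the whole event $\{b_T\le K/4\}$. Fix $K$ so large that this forces $\min I\ge2(\lambda+1)T$ with probability at least $\frac12$. Any $L\ge2(\lambda+1)T$ then works.

Suppose instead that $\langle1_E\rangle\ge1/K$. Since $\langle1_EI\rangle\le2Ta(K+b_T)$, we have $\max I\le2KTa(K+b_T)+\ell C_T$. This bound is integrable and does not depend on the configuration. So truncation at a large $L$ lowers the expectation by at most $1$.

*Step 2. A drift inequality.* Let $\mathcal I$ be a closed interval of length at most $1/C_T$. Let $M_t$ be one of $\max_{\mathcal I}(u_t)_+$, $\max_{\mathcal I}(u_t)_-$, or $|u_t(x)|$ for a fixed $x$. Let $\varphi\ge0$ be nondecreasing, with $|\varphi^{(i)}(M)|\le CM^{p-i}$ for $M\ge1$ and $0\le i\le3$, where $p\ge2$. We claim that, uniformly over configurations as $M_0\to\infty$,
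$$
\mathbb E\varphi(M_T)-\varphi(M_0)\le\lambda T\varphi''(M_0)-c_T\frac{\varphi'(M_0)}{M_0}+o(M_0^{p-2}). \tag{9}
$$

By symmetry, consider positive parts. Work on $\{b_T\le\sqrt{M_0}\}$. For $x\in\mathcal I$, the function $y_t=u_t(x)-\sqrt{2\lambda}B_t$ satisfies $y'=-h(u)P$, so it decreases while it exceeds $\sqrt{M_0}$. If it is ever at most $M_0-L/M_0$, it stays so up to time $T$. Otherwise $h(u)=(2+o(1))/M_0$ throughout. In both cases,
$$
M_T\le M_0+\sqrt{2\lambda}B_T-\frac{1-o(1)}{M_0}\min_{\mathcal I}(I\wedge L).
$$
The same bound holds for $|u_T(x)|$ when $u_0(x)=M_0$, because then $u_T(x)\ge-b_T$. By Step 1, the minimum has expectation at least $c_T$. Off the event, use $M_T\le M_0+b_T$ and the Gaussian tail of $b_T$. Taylor's formula gives (9).

*Step 3. $\gamma=0$.* Given $\varepsilon>0$, choose a smooth nondecreasing $\omega$ that vanishes on $[0,1]$, equals $1$ near infinity, and satisfies $s\omega'(s)\le\varepsilon$. Take $M_t=|u_t(x)|$, $\varphi(0)=0$ and $\varphi'(M)=M\omega(M/K')$. The bounds on $\varphi$ hold with $p=2$, uniformly in $K'\ge1$.

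Use (9) when $M_0\ge K'/2$, and Lemma 1(c) otherwise. For large $K'$ and all configurations, we obtain
$$
\mathbb E\varphi(M_T)-\varphi(M_0)\le(\lambda T-c_T)_++(\lambda T+1)\varepsilon .
$$
The function $\varphi(M)-M^2/2$ is bounded. Iterating, and then letting $\varepsilon\to0$, yields $\gamma T\le(g(T)-T+8\ell^2+2)_+$. As $T\to\infty$ this becomes $\gamma\le(\gamma-1)_+$, so $\gamma=0$.

*Step 4.* Now $c_T/T\to\lambda+1$. Fix $T$ and $p>2$ with $(p-1)\lambda T<c_T$. By (9) and Lemma 1(c),
$$
\mathbb EM_T^p-M_0^p\le C-cM_0^{p-2}
$$
for all configurations, with $c>0$. Iterate, and sum over both signs and finitely many intervals covering a period. This bounds $n^{-1}\sum_{j<n}\mathbb E\|u_{jT}\|_\infty^{p-2}$ uniformly in $n$. Fatou's lemma finishes the proof. ∎

## 3 Convergence analysis

The iteration started at the optimal policy is independent of $x$. It is the Ornstein-Uhlenbeck process
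$$
d\xi=-\xi\,d\tau+\sqrt{2\lambda}\,dB,\qquad \xi_0=0,
$$
with generator $\mathcal G=\lambda\partial^2-s\partial$. For a standard normal variable $\mathsf N$, define
$$
\Lambda(\lambda)=\mathbb E\,\mu(\sqrt\lambda\,\mathsf N)=\mathbb E\,\frac{\lambda\mathsf N^2-1}{\lambda\mathsf N^2+1}.
$$
This function is continuous and increases strictly from $-1$ to $1$. Let $\lambda_c$ be its zero. Numerically, $\lambda_c\approx2.67$.

### 3.1 Below the critical temperature

Fix $0\le\lambda<\lambda_c$ and put $\nu=-\Lambda(\lambda)/4$.

**Lemma 3.** *There is $\ell_1=\ell_1(\lambda)>0$ with the following property. If $\beta\ge1$ or $\ell\le\ell_1$, there is $\delta>0$ such that, from every configuration with $\|u_0\|_\infty+\|z^0_x\|\le\delta$, the event*
$$
\mathcal S=\Big\{\sup_{\tau\ge0}e^{\nu\tau/3}\|u_\tau-\xi_\tau\|_\infty<\infty\Big\}
$$
*has probability at least $\frac12$.*

*Proof.* Let $y=u-\xi$ and $N=\|y\|^2+\|z_x\|^2$. We have $y_\tau=-y-uz_{xx}$ and $a(u)-a(\xi)=y(u-y/2)$. By (4),
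$$
\tfrac12N'=-\|y\|^2-\beta\|z_x\|^2-\big\langle az_{xx}^2+2y(u-y/4)z_{xx}\big\rangle .
$$
Put $\vartheta=0$ if $\beta\ge1$, and $\vartheta=2\ell^2$ otherwise. Lemma 1(a) gives $\beta\|z_x\|^2+\vartheta\langle az_{xx}^2\rangle\ge\|z_x\|^2$. Complete the square with the remaining $(1-\vartheta)az_{xx}^2$, and use $\mu\ge-1$. For $\|y\|_\infty\le1$ and $\vartheta\le\frac12$, this gives
$$
\tfrac12N'\le\big(\mu(\xi)+C\|y\|_\infty+C\vartheta\big)N .
$$
Choose $\ell_1$ and $r\le1$ so that the errors here and in (6) are at most $\nu$ when $\|y\|_\infty\le r$. Let $S$ be the first time that $\|y\|_\infty=r$, and assume $\delta<r$.

Put $\varepsilon=\nu/15$. By the ergodic theorem and the Borel-Cantelli lemma, there is $K\ge1$ such that, with probability at least $\frac12$,
$$
\Big|\int_0^t\mu(\xi)\,d\tau+4\nu t\Big|\le K+\varepsilon t,\qquad \sup_{[j,j+1]}|\xi|+\big[\sqrt{2\lambda}B\big]_{C^{1/3}[j,j+1]}\le K_j:=Ke^{\varepsilon j}
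$$
for all $t\ge0$ and all integers $j\ge0$. We work on this event and before time $S$. Constants below do not depend on $\delta$.

First, $\sqrt{N_t}\le C\delta e^{-2\nu t}$. Hence $|z|\le\zeta_j:=C\delta e^{-2\nu j}$ on $[j,j+1]$, and $\zeta_j\le1$ for small $\delta$.

To pass to the supremum norm, fix $x$. For $t\in[j,j+1]$ let
$$
G_x(t)=\int_j^th(u)\big(P-\langle P\rangle\big)d\tau=\int_j^th(u)(z_\tau+\beta z)\,d\tau .
$$
By Lemma 1 and (3), both $\int_j^tP\,d\tau$ and $\int_j^t|z_\tau|\,d\tau$ are at most $CK_j^2$. In particular, $u-\sqrt{2\lambda}B$ has variation at most $CK_j^2$ on $[j,t]$.

In $u$, replace $B$ by its polygonal interpolation with mesh comparable to $\zeta_j$. The resulting function $\hat u$ satisfies $|u-\hat u|\le CK_j\zeta_j^{1/3}$, and its variation is at most $CK_j^2\zeta_j^{-2/3}$. Estimate $\int(h(u)-h(\hat u))z_\tau\,d\tau$ directly, and integrate $\int h(\hat u)z_\tau\,d\tau$ by parts. We get
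$$
|G_x(t)|\le CK_j^3\zeta_j^{1/3}.
$$

The difference $\Delta=u(x)-u(x')$ satisfies $\Delta'=\varrho\Delta-(G_x-G_{x'})'$, where $|\varrho-\mu(\xi)|\le\nu$ by (6). Thus $\varrho$ is bounded, and $\int_s^t\varrho\le-3\nu(t-s)+2K+2\varepsilon t$. Use variation of constants, integrating the forcing by parts on each unit interval:
$$
|\Delta_t|\le Ce^{2\varepsilon t}\Big(\delta e^{-3\nu t}+\sum_{j\le t}e^{-3\nu(t-j)}K_j^3\zeta_j^{1/3}\Big)\le C\delta^{1/3}e^{-\nu t/3}.
$$
Therefore $\|y_t\|_\infty\le\operatorname{osc}u_t+\sqrt{N_t}\le C\delta^{1/3}e^{-\nu t/3}$. For small $\delta$ this is less than $r$. So $S=\infty$, and $\mathcal S$ occurs. ∎

**Theorem 4.** *Let $0\le\lambda<\lambda_c$. Run (1) from two smooth periodic policies with the same Brownian motion. Assume that $\beta\ge1$, or that both periods are at most $\ell_1(\lambda)$. Then, almost surely,*
$$
\limsup_{\tau\to\infty}\frac1\tau\log\Big(\|u_\tau-\tilde u_\tau\|_\infty+\|v^\tau-\tilde v^\tau\|_\infty\Big)\le-\min\Big\{\beta,\frac{|\Lambda(\lambda)|}{12}\Big\}.
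$$

*Proof.* It suffices to compare each iteration with the one started at $u^*=0$.

Consider a configuration with $\|u_0\|_\infty\le M$. For $0<\varepsilon\le1$, the event $\{b_T\le\varepsilon\}$ has positive probability. On it, Lemma 1(c) and (d) give
$$
\int_0^tm\,d\tau\ge\frac{t/2-2\ell^2}{a(M+1)},\qquad t\le T .
$$
Hence $\|u_t\|_\infty\le2\varepsilon$ on $[T/2,T]$ if $T$ is large, depending on $M$ and $\varepsilon$. By (4),
$$
\tfrac12\tfrac d{d\tau}\|z_x\|^2\le-\beta\|z_x\|^2+\tfrac18\|u\|_\infty^4,
$$
and $\|z_x\|\le\ell$ at time $T/2$. So, for small $\varepsilon$ and large $T$, the configuration at time $T$ satisfies the hypothesis of Lemma 3.

Restarting $\xi$ at zero changes it by a multiple of $e^{-\tau}$, which does not affect $\mathcal S$. By the Markov property, there is $p(M)>0$ such that $\mathbb P(\mathcal S\mid\mathcal F_t^B)\ge p(M)$ whenever $\|u_t\|_\infty\le M$. The left side tends to $1_{\mathcal S}$ by Lévy's zero-one law. Lemma 2 now gives $\mathbb P(\mathcal S)=1$.

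Finally, the difference $f$ of the two value errors solves $f_\tau=a(u)f_{xx}-\beta f+a(u)-a(\xi)$. Since $\xi$ grows subexponentially, the maximum principle gives the stated rate for $f$. ∎

### 3.2 Above the critical temperature

A solution could conceivably approach the state-independent policies along a strongly stable direction of the value equation. The next lemma rules this out for every noise path. Write $w=u-\langle u\rangle$ and $D_\tau=\operatorname{osc}u_\tau$.

**Lemma 5.** *Let $\ell\le\frac14$, and run (1) from a nonconstant smooth $\ell$-periodic policy. Until the first time that $D_\tau=0$,*
$$
\|z_x\|<2\ell\|w\|,\qquad\text{and hence}\qquad \|z\|_\infty\le\ell^2D_\tau .
$$

*Proof.* Let $A=\langle az_{xx}^2\rangle^{1/2}$, and let $\underline a=\langle1/a\rangle^{-1}\ge\frac12$. The identity $(1+s^2)(1+t^2)=(s+t)^2+(1-st)^2$ implies
$$
\frac{(a(s)-a(t))^2}{a(s)a(t)}\le(s-t)^2 .
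$$
Take $s=u(x)$ and $t=u(x')$, and average over $x$ and $x'$. This gives $\langle a\rangle/\underline a-1\le\|w\|^2$.

Now use $\langle z_{xx}\rangle=0$ and $\langle(a-\underline a)^2/a\rangle=\langle a\rangle-\underline a$. The Cauchy-Schwarz inequality and Lemma 1(a) yield
$$
|\langle az_{xx}\rangle|\le A\sqrt{\underline a}\,\|w\|,\qquad \|z_x\|\le\frac{\ell A}{\sqrt{\underline a}} . \tag{10}
$$
Because $v^0=J(\cdot,u_0)$, the right side of (4) vanishes at $\tau=0$. Then (10) gives $A\le\sqrt{\underline a}\|w\|$, and so $\|z_x\|\le\ell\|w\|$ initially.

Suppose that $\|z_x\|=2\ell\|w\|>0$ at some first time. By (10), $A\ge2\sqrt{\underline a}\|w\|\ge\sqrt2\|w\|$ at that time. Therefore (4) gives $\frac12\frac d{d\tau}\|z_x\|^2\le-\frac12A^2$. Using $|u|\le\sqrt{2a}$, we also have
$$
\tfrac12\tfrac d{d\tau}\|w\|^2=-\|w\|^2-\langle wuz_{xx}\rangle\ge-\|w\|^2-\sqrt2A\|w\|\ge-\tfrac32A^2 .
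$$
It follows that
$$
\tfrac12\tfrac d{d\tau}\big(\|z_x\|^2-4\ell^2\|w\|^2\big)\le\big(6\ell^2-\tfrac12\big)A^2<0,
$$
which is impossible at a first crossing. The second claim follows from Lemma 1(a) and $\|w\|\le D_\tau/2$. ∎

**Theorem 6.** *Let $\lambda>\lambda_c$ and $\beta>0$. There are constants $\ell_0,\eta,c,C>0$, depending only on $\lambda$ and $\beta$, with the following property. For every nonconstant smooth initial policy of period $\ell\le\ell_0$, the solution of (1) satisfies*
$$
\mathbb E\big[(\operatorname{osc}u_\tau)^{-\eta}\big]\le C\big(1+e^{-c\tau}(\operatorname{osc}u_0)^{-\eta}\big)\qquad\text{for all }\tau\ge0. \tag{11}
$$

*Proof.* We first construct a bounded corrector. Let $\pi$ be the $N(0,\lambda)$ density and $c_0=\Lambda(\lambda)/2$. The function $\mu-c_0$ has positive $\pi$-mean and is positive outside a compact set. Cut it off far from the origin, and subtract a nonnegative bump. This gives a smooth compactly supported $g\le\mu-c_0$ with $\int g\pi=0$.

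Define $\chi$ by $\chi'(s)=-(\lambda\pi(s))^{-1}\int_{-\infty}^sg\pi$. Then $\chi'$ has compact support and $\mathcal G\chi=-g$. Thus
$$
\mu+\mathcal G\chi\ge c_0 . \tag{12}
$$

Let $\ell\le\frac14$ and $\bar u=\langle u\rangle$. With $U$ as in (5), set
$$
\Psi(x,x')=e^{\chi(\bar u)}\big(U(x)-U(x')\big),\qquad \Psi^*=\max_{x,x'}\Psi(x,x').
$$
Let $\tau_0$ be the first time that $D=0$. Before $\tau_0$, Lemma 5 gives $|U-u|\le|z|\le\ell^2D$. Hence $D/2\le\operatorname{osc}U\le2D$, and $\Psi^*$ is comparable to $D$.

Consider the Itô coefficients at a pair that maximizes $\Psi$ at the current time, assuming $D\le\frac12$. At this pair $\Delta=U(x)-U(x')\ge D/2$. The functions $f_1,f_2$ in (5) are $O(|z|)=O(\ell^2D)$. By (5) and (6),
$$
d\log\Delta=\big[\mu(\bar u)+O(D+\ell^2)\big]d\tau+O(\ell^2)\,dB .
$$
By Lemma 1(b), $d\chi(\bar u)=[\mathcal G\chi(\bar u)+O(D)]d\tau+O(1)\,dB$. All constants depend only on $\lambda$ and $\beta$. In view of (12), we can fix $\ell_0\le\frac14$ and $\delta>0$ with the following property. If $\ell\le\ell_0$ and $\Psi^*\le\delta$, then at a maximizing pair $\log\Psi$ has drift at least $c_0/2$ and diffusion coefficient bounded by a constant $C_0$.

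Choose $\eta>0$ with $\eta C_0^2\le c_0/2$, and put $c=\eta c_0/4$. Let $F\ge0$ be smooth and nonincreasing on $(0,\infty)$, with $F(s)=s^{-\eta}$ for $s\le\delta/2$ and $F(s)=0$ for $s\ge\delta$. At a maximizing pair, Itô's formula gives
$$
\text{drift of }F(\Psi)\le-cF(\Psi)+C . \tag{13}
$$
Indeed, for $\Psi\le\delta/2$ the drift is at most $(-\eta c_0/2+\eta^2C_0^2/2)F$. It is bounded above for $\Psi\in[\delta/2,\delta]$, and it vanishes for larger $\Psi$.

It remains to pass from fixed pairs to the maximum. For large $j$, let $S_j$ be the first time that $\Psi^*\le1/j$ or $\|u\|_\infty\ge j$. Let $F_j$ be smooth and nonincreasing on $\mathbb R$, with bounded derivatives, and equal to $F$ on $[1/j,\infty)$. Up to time $S_j$,
$$
F(\Psi^*)=\min_{x,x'}F_j(\Psi(x,x')) .
$$
The processes on the right have Itô coefficients that are continuous in time and uniformly bounded. Put
$$
\varphi_j(t)=\mathbb E\Big[e^{c(t\wedge S_j)}\big(F(\Psi^*_{t\wedge S_j})-C/c\big)\Big].
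$$
To bound $\varphi_j(t+s)$ from above, replace the minimum by its value at an $\mathcal F^B_t$-measurable pair that maximizes $\Psi$ at time $t$. By Itô's formula, dominated convergence and (13), the upper right Dini derivative of $\varphi_j$ is nonpositive. Since $\varphi_j$ is continuous, it is nonincreasing. Thus
$$
\mathbb E\Big[e^{c(t\wedge S_j)}F(\Psi^*_{t\wedge S_j})\Big]\le F(\Psi_0^*)+\frac Cc\,e^{ct}.
$$

On $\{\tau_0\le t\}$ we have $F(\Psi^*_{t\wedge S_j})=j^\eta$ for large $j$. Fatou's lemma therefore shows that $\tau_0=\infty$ almost surely, and then that $\mathbb EF(\Psi_t^*)\le e^{-ct}F(\Psi_0^*)+C/c$. This implies (11). ∎

The distance to the state-independent policies does not depend on the coupling. So Theorem 6 also rules out convergence in law.

**Corollary 7.** *Under the assumptions of Theorem 6, let $\tilde u$ be an iteration with a constant initial policy. There is $\delta_*>0$, depending only on $\lambda$ and $\beta$, such that the following hold.*

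*(i) Under every coupling, $\mathbb P(\|u_\tau-\tilde u_\tau\|_\infty\to0)=0$ and $\liminf_{\tau\to\infty}\mathbb E\|u_\tau-\tilde u_\tau\|_\infty^2\ge\delta_*^2$.*

*(ii) If $u_0$ is translated by an independent uniform random shift, then for every $x$ and every $\alpha>0$,*
$$
\liminf_{\tau\to\infty}\mathcal W_{2,\alpha}(\mathcal L_\tau,\tilde{\mathcal L}_\tau)\ge\frac{\sqrt\alpha\,\delta_*}{\ell} .
$$

*Proof.* By (11) and Fatou's lemma, $\mathbb P(D_\tau\to0)=0$. By Jensen's inequality, $\liminf\mathbb ED_\tau^2\ge C^{-2/\eta}=:4\delta_*^2$. Since $\tilde u_\tau$ is constant in $x$, we have $\|u_\tau-\tilde u_\tau\|_\infty\ge D_\tau/2$. This proves (i).

For (ii), note that $\partial_x\tilde u=0$ and that (2) commutes with translations. Hence
$$
\mathcal W_{2,\alpha}^2\ge\alpha\,\mathbb E|\partial_xu_\tau(x)|^2=\alpha\,\mathbb E\|\partial_xu_\tau\|^2\ge\frac{\alpha\,\mathbb ED_\tau^2}{\ell^2}. \qquad ∎
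$$

**Remark 8.** Let $\beta\ge1$ and $\lambda\ne\lambda_c$, and fix any period $\ell$. Then all pairs of smooth $\ell$-periodic policies synchronize almost surely if and only if $\lambda<\lambda_c$. Indeed, above $\lambda_c$ the policy $\varepsilon\cos(2\pi nx/\ell)$ fails to synchronize with $u^*$ for all large $n$ and every $\varepsilon\neq0$. At $\lambda=0$, Theorem 4 gives exponential convergence to $(u^*,V)$, so the failure is caused by exploration. Constant initial policies merge at every temperature, so tests on that family cannot detect it.

These results do not contradict the conditional theorem of Feng, Shao and Wang (2026). They show that its conclusion is false for this concave problem, however large the discount rate. As in their linear-quadratic example, our coefficients are unbounded. The curvature $m$ is positive with spatial mean $1$, and it equals $1$ along state-independent iterations, but we do not claim a uniform lower bound elsewhere. We do not treat $\lambda=\lambda_c$, and we do not estimate the measure of the set of states on which two policies differ.

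## 4 Example: a single Fourier mode

A Wasserstein-2 estimate depends on second moments, and it fails before almost sure synchronization does. Take $\tilde u_0=u^*=0$ and $u_0=\varepsilon\cos(kx+\Theta)$, where $\Theta$ is uniform on $[0,2\pi]$ and independent of $B$. The random phase makes the initial distance the same at every $x$.

By the proof of Lemma 1, the solution is smooth in $\varepsilon$. At $\varepsilon=0$, the $\varepsilon$-derivatives of $u$ and $e$ are $Y_\tau\cos(kx+\Theta)$ and $k^{-2}Z_\tau\cos(kx+\Theta)$, where
$$
Y'=-Y+\xi Z,\qquad Z'=k^2\big(\xi Y-a(\xi)Z\big)-\beta Z,\qquad (Y_0,Z_0)=(1,0). \tag{14}
$$
The initial value $Z_0$ vanishes because $e^0=O(\varepsilon^2)$ in $C^2$.

**Proposition 9.** *(i) If $\lambda<1$ and $\beta\ge1$, there is $c=c(\lambda)>0$ such that $\mathbb E[Y_\tau^2+k^{-2}Z_\tau^2]\le e^{-c\tau}$ for all $k>0$ and $\tau\ge0$.*

*(ii) If $\lambda>1$ and $\beta>0$, then for all $\alpha,C>0$ there are $\tau$ and $k$ such that, for all sufficiently small $\varepsilon>0$ and every $x$,*
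$$
\mathcal W_{2,\alpha}(\mathcal L_\tau,\tilde{\mathcal L}_\tau)>C\,\mathcal W_{2,\alpha}(\mathcal L_0,\tilde{\mathcal L}_0).
$$

*Proof.* Let $\Gamma_\tau=\exp\int_0^\tau\mu(\xi)\le e^\tau$. For $\psi_r(s)=(1+s^2)^r$, a direct computation gives
$$
\frac{\mathcal G\psi_r+2\mu\psi_r}{\psi_r}=\frac{2(r\lambda-1)+2(1-r)s^2}{1+s^2}+\frac{4r(r-1)\lambda s^2}{(1+s^2)^2}. \tag{15}
$$
If $\lambda<1$ and $r$ is slightly larger than $1$, this is at most $-c<0$. Itô's formula then gives $\mathbb E\Gamma_\tau^2\le\mathbb E[\psi_r(\xi_\tau)\Gamma_\tau^2]\le e^{-c\tau}$. From (14),
$$
\tfrac12(Y^2+k^{-2}Z^2)'\le\mu(\xi)Y^2-\beta k^{-2}Z^2 .
$$
For $\beta\ge1$ this implies $Y^2+k^{-2}Z^2\le\Gamma^2$, which proves (i). For every $\beta>0$ it implies $|Y_\tau|\le e^\tau$.

If $\lambda>1$ and $r$ is slightly smaller than $1$, then (15) is at least $c>0$. Using (15) also with $r=1$, we get
$$
e^{c\tau}\le\mathbb E\big[\psi_r(\xi_\tau)\Gamma_\tau^2\big]\le\mathbb E\big[\psi_1(\xi_\tau)\Gamma_\tau^2\big]=1+2(\lambda-1)\int_0^\tau\mathbb E\Gamma_t^2\,dt .
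$$
Thus $\mathbb E\Gamma_\tau^2$ is unbounded.

Next, for each noise path,
$$
Z_t=\int_0^tk^2a(\xi_s)\,e^{-\int_s^t(k^2a(\xi)+\beta)}\,h(\xi_s)Y_s\,ds .
$$
The kernel has mass at most $1$, so $|Z_t|\le e^t$ and $Y'$ is locally bounded, uniformly in $k$. As $k\to\infty$ the kernel tends to a unit mass at $s=t$, so $Z_t-h(\xi_t)Y_t\to0$ for $t>0$. Since $sh(s)-1=\mu(s)$, Gronwall's inequality gives $Y_\tau\to\Gamma_\tau$.

The squared initial distance is $\frac12\varepsilon^2(1+\alpha k^2+\alpha k^4)+O(\varepsilon^4)$. At time $\tau$, the squared distance is at least $\alpha\,\mathbb E|\partial_{xx}u_\tau(x)|^2$. Both expressions are independent of $x$. Two applications of Fatou's lemma yield
$$
\liminf_{k\to\infty}\ \liminf_{\varepsilon\to0}\ \frac{\mathcal W_{2,\alpha}^2(\mathcal L_\tau,\tilde{\mathcal L}_\tau)}{\mathcal W_{2,\alpha}^2(\mathcal L_0,\tilde{\mathcal L}_0)}\ge\mathbb E\Gamma_\tau^2 .
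$$
Choosing $\tau$ with $\mathbb E\Gamma_\tau^2>C^2$ proves (ii). ∎

In the original units, suppose that $\beta\ge\kappa$. The linearized iteration contracts in mean square when $\lambda<\kappa\sigma^2$, that is, when the stationary variance $\lambda/\kappa$ of the exploration is below $\sigma^2$. Between $\kappa\sigma^2$ and the critical temperature, all periodic iterations still merge almost surely, but no bound $\mathcal W_{2,\alpha}(\mathcal L_\tau,\tilde{\mathcal L}_\tau)\le C\,\mathcal W_{2,\alpha}(\mathcal L_0,\tilde{\mathcal L}_0)$ holds uniformly over time and initial policies. Above the critical temperature, nonconstant policies of short period do not merge with constant ones at all.
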